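\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\loo}{\mathrm{loo\text{-}CMI}}
\newcommand{\floo}{\mathrm{floo\text{-}CMI}}
\newcommand{\sw}{\mathrm{sw}}

\title{Optimal Multiclass Learning Requires\\ Polynomial Conditional Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

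\begin{document}
\maketitle

\begin{abstract}
Conditional mutual information (CMI) and its leave-one-out version (loo-CMI) bound the generalization error of a model by what it reveals about the identity of its training examples. We determine how much a multiclass classifier has to reveal. There is a class of DS dimension one on which every algorithm with the optimal error rate $O(1/n)$ has both CMI and $n\cdot$loo-CMI at least $n^{\Omega(1)}$. An extra factor $\log n$ in the error brings both down to $O(\log n)$. More generally, under an information budget $k\gtrsim d\log^2(1/\varepsilon)$, the sample complexity of the hardest classes of DS dimension $d$ is
\[
\Theta\left(\frac d\varepsilon\Big(1+\frac{\log(1/\varepsilon)}{\log(k/d)}\Big)\right).
\]
It follows that the three standard information bounds for interpolating algorithms have different power. The best rates they can certify are $d\log n/n$ for CMI, $d\log n/(n\log\log n)$ for the loo-CMI of the model, and the optimal $d/n$ for the loo-CMI of its predictions.
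\end{abstract}

\section{Introduction}

Information theoretic generalization bounds \cite{RZ16,XR17} make precise the idea that a model generalizes if it retains little about its training set. The conditional bounds of Steinke and Zakynthinou \cite{SZ20a}, and the leave-one-out bounds of Rammal et al.\ \cite{RAGDS22} and Haghifam et al.\ \cite{HMRD22}, measure how well an observer of the model can tell training examples from held-out ones. A central question is whether this explanation is complete \cite{SZ20b,HDMR21}. If a problem can be learned at some rate, can it be learned at that rate by a model that reveals little?

For classification the evidence has been favorable. Every binary class of VC dimension $d$ has an empirical risk minimizer with CMI $O(d\log n)$ \cite{SZ20a}, and a majority vote of three such minimizers has the optimal error $O(d/n)$ \cite{AHLZ24}. If the observer sees only the predictions on the given examples, the information bounds themselves recover the optimal rate \cite{HMRD22,HW26}. In the experiments of \cite{RAGDS22}, on the other hand, the bound based on predictions is informative while the bound based on weights is vacuous. One might hope that such a gap reflects a wasteful algorithm or parameterization, and that it could always be removed.

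\paragraph{Contributions.}
We show that in multiclass classification the gap can be polynomial and unavoidable. We construct a class of DS dimension $d$ on which \emph{every} algorithm with error at most $Cd/n$ has CMI and $n\cdot\loo$ of order at least $d(n/d)^{1/(9C)}$ (Theorem~\ref{thm:lower}). The algorithm may be randomized, improper and computationally unbounded. The dependence on $1/C$ in the exponent is correct (Theorem~\ref{thm:upper}), and together the two results give the sample complexity of learning under an information budget (Corollary~\ref{cor:sample}). Accuracy $\varepsilon$ by itself costs only $\Theta(d\log(1/\varepsilon))$ nats. Polynomial memorization is the cost of removing the last logarithmic factor from the sample size.

We then find the best rate that each of the three standard bounds can certify (Theorem~\ref{thm:three}). The loo-CMI bound is strictly stronger than the CMI bound, its function space version is strictly stronger still, and only the last is optimal. The lower bounds also hold for top-2 classification with three labels (Corollary~\ref{cor:list}).

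\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and measure information in nats. For a distribution $P$ and a function $f$, $P(f)$ is the mean of $f$ under $P$. Constants hidden in asymptotic notation are absolute. To avoid questions of measurability, instance and label spaces are countable.

\subsection{Problem Formulation}

Let $\cZ=\cX\times\cY$ and $\cH\subseteq\cY^{\cX}$. A distribution $P$ on $\cZ$ is \emph{realizable} if some $h\in\cH$ satisfies $h(x)=y$ for $P$-almost all $(x,y)$. Suprema over $P$ range over realizable distributions. An algorithm $\cA$ maps $n$ examples to a random model $W$ in an arbitrary measurable space, and each model $w$ has a prediction function $g_w:\cX\to\cY$. The error of $\cA$ is
\[
\cL_P(\cA)=\Pr[g_W(X)\neq Y],
\]
where the $n$ training examples and $(X,Y)$ are independent draws from $P$. We call $\cA$ \emph{interpolating} if, for every realizable $P$, it almost surely classifies all its training examples correctly.

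The \emph{DS dimension} of $\cH$ \cite{DS14} is the largest $m$ for which there are points $x_1,\dots,x_m$ and a finite nonempty set $\mathcal F\subseteq\{(h(x_1),\dots,h(x_m)):h\in\cH\}$ with the following property: for every $f\in\mathcal F$ and $i\in[m]$, some $f'\in\mathcal F$ differs from $f$ in coordinate $i$ and nowhere else. It equals the VC dimension for binary classes, and its finiteness characterizes learnability \cite{BCDMY22}. The following guarantee for the one-inclusion predictor \cite{HLW94,DS14} is due to Pabbaraju, building on \cite{HMMS26}.

\begin{theorem}[\cite{Pab26}]\label{thm:oig}
If $\cH$ has DS dimension $d\ge1$, there is a deterministic learning rule $\cO$, invariant under reordering of its input, with the following property. In every finite sequence of examples labeled by a member of $\cH$, at most $d$ examples are misclassified by $\cO$ when it is trained on all the others. Consequently, with $m$ i.i.d.\ realizable examples, $\cO$ has error at most $d/(m+1)$.
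\end{theorem}

\subsection{Conditional Mutual Information Bounds}

Let $\tilde Z$ consist of $n$ pairs of independent draws from $P$. Let a uniform $S\in\{0,1\}^n$ choose one example from each pair, and let $W$ be trained on the chosen examples. Following \cite{SZ20a}, put
\[
\CMI_P(\cA)=I(W;S\mid\tilde Z).
\]
Alternatively, let $\tilde Z=((X_i,Y_i))_{i\in[n+1]}$ consist of $n+1$ independent draws. Let $U$ be uniform on $[n+1]$, and let $W$ be trained on all examples but the $U$th. Following \cite{RAGDS22,HMRD22}, put
\[
\loo_P(\cA)=I(W;U\mid\tilde Z),\qquad
\floo_P(\cA)=I\big((g_W(X_i))_{i\in[n+1]};U\mid\tilde Z\big).
\]
These are the averages over $\tilde Z$ of the pointwise quantities in \cite{RAGDS22}. In both experiments $\tilde Z$ is called the \emph{supersample}. The quantities $\CMI$ and $(n+1)\loo$ are on the same scale: a model that discloses $k\le n/2$ random training examples from a diffuse distribution has both of order $k$.

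\begin{theorem}[\cite{SZ20a,HMRD22}]\label{thm:known}
Every interpolating algorithm satisfies, for every realizable $P$,
\[
\cL_P(\cA)\le\frac{\CMI_P(\cA)}{n\ln2}
\qquad\text{and}\qquad
\cL_P(\cA)\le\frac{\floo_P(\cA)}{\ln(n+1)}\le\frac{\loo_P(\cA)}{\ln(n+1)}.
\]
\end{theorem}

\section{The Information Cost of the Optimal Rate}

\subsection{A Lower Bound for All Algorithms}

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there is a class $\cH_d$ of DS dimension $d$ with the following property. Let $n\ge d$ and $k\ge d$, and let $\cA$ be an algorithm on $n$ examples such that
\begin{equation}\label{eq:budget}
\min\{\CMI_P(\cA),\ (n+1)\,\loo_P(\cA)\}\le k
\end{equation}
for every realizable $P$. Then
\begin{align}
\sup_P\cL_P(\cA)&\ge\frac d{9n}\max\left\{1,\ \frac{\ln(n/d)}{\ln(24k/d)}\right\},\label{eq:main}\\
\sup_P\cL_P(\cA)&\ge2^{-10k/d}.\label{eq:exp}
\end{align}
\end{theorem}

Rearranging \eqref{eq:main}, an algorithm with error at most $Cd/n$ needs
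\begin{equation}\label{eq:poly}
k\ge\frac d{24}\Big(\frac nd\Big)^{1/(9C)}.
\end{equation}
Thus, on $\cH_1$, the CMI and loo-CMI bounds overestimate the worst-case error of every rate-optimal algorithm by a polynomial factor. No such algorithm can be a small compression scheme either, since a model reconstructed from $s$ training examples and $s$ further bits has CMI $O(s\ln n)$.

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:upper}
Let $\cH$ have DS dimension $d\ge1$. Let $r\ge1$ be an integer, $\varepsilon\in(0,1]$ and $n\ge8rd/\varepsilon$. There is an algorithm $\cA$ on $n$ examples such that, for every realizable $P$,
\[
\cL_P(\cA)\le4\varepsilon,\qquad
\max\{\CMI_P(\cA),\ (n+1)\,\loo_P(\cA)\}\le256\,rd\,\varepsilon^{-1/r}.
\]
\end{theorem}

For $n\ge 8rd$, the choice $\varepsilon=8rd/n$ gives error at most $32rd/n$ with information at most $256\,rd\,(n/d)^{1/r}$. So the exponent in \eqref{eq:poly} has the right order.

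Let $n_{\cH}(\varepsilon,k)$ be the least $n$ for which some algorithm has $\cL_P\le\varepsilon$ and $\CMI_P\le k$ for all realizable $P$.

\begin{corollary}\label{cor:sample}
Let $\varepsilon\le1/100$. If $k\ge2^{18}d\ln^2(1/\varepsilon)$, then the largest value of $n_{\cH}(\varepsilon,k)$ over classes of DS dimension $d$ is
\[
\Theta\left(\frac d\varepsilon\Big(1+\frac{\ln(1/\varepsilon)}{\ln(k/d)}\Big)\right).
\]
If $d\le k<\frac d{10}\log_2(1/\varepsilon)$, then $n_{\cH_d}(\varepsilon,k)=\infty$. A budget $k=O(d\ln(1/\varepsilon))$ suffices for every class of DS dimension $d$, with $O(\frac d\varepsilon\ln\frac1\varepsilon)$ examples. The same statements hold with $(n+1)\loo$ in place of $\CMI$.
\end{corollary}

For budgets between the orders $d\ln(1/\varepsilon)$ and $d\ln^2(1/\varepsilon)$, our bounds on the sample size leave a gap of at most a factor $O(\ln\ln(1/\varepsilon))$.

\subsection{Weights Versus Predictions}

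We can now compare the three bounds of Theorem~\ref{thm:known}, each applied to the algorithm that suits it best.

\begin{theorem}\label{thm:three}
Let $n$ exceed an absolute constant and let $1\le d\le\sqrt n$. For the class $\cH_d$, the infimum over interpolating algorithms of the supremum over $P$ of each bound is as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
$\dfrac{\CMI_P}{n\ln2}$ & $\dfrac{\loo_P}{\ln(n+1)}$ & $\dfrac{\floo_P}{\ln(n+1)}$\\
\midrule
$\Theta\Big(\dfrac{d\ln n}{n}\Big)$ & $\Theta\Big(\dfrac{d\ln n}{n\ln\ln n}\Big)$ & $\Theta\Big(\dfrac dn\Big)$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds hold for every class of DS dimension $d$.
\end{theorem}

The last column follows from the argument of \cite{HMRD22} and Theorem~\ref{thm:oig}. The first two columns are the new part.

\subsection{Extension to Three Labels}

The class $\cH_d$ has countably many labels, although the hard distributions use only two. Three labels suffice under the \emph{top-2 loss}, where the model lists two labels and errs if neither is correct.

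\begin{corollary}\label{cor:list}
For every $d\ge1$ there is a class with three labels that can be learned with top-2 error $d/(n+1)$ and has the following property. Let $n,k\ge d$. If an algorithm has $\sup_P\CMI_P\le k$ or $\sup_P(n+1)\loo_P\le k$, then its worst-case top-2 error is at least one third of each of the bounds \eqref{eq:main} and \eqref{eq:exp}.
\end{corollary}

\section{The Hard Class and the Algorithm}

\subsection{A Class With Masked Constraints}\label{sec:class}

For $M\ge1$, let $\cX_M$ be the set of triples $x=(j,\nu,T)$ consisting of a \emph{group} $j\in[d]$, a \emph{name} $\nu\in[M]$ and a \emph{table} $T\in(\mathbb F_2^2)^{[M]}$. Let $\cX$ be the disjoint union of the sets $\cX_M$. Write $\sw(y,y')=(y',y)$. For $x=(j,\nu,T)$ and $x'=(j',\nu',T')$ in $\cX_M$, put
\[
F(x,x')=T[\nu']+\sw(T'[\nu])\in\mathbb F_2^2 .
\]
Then $F(x',x)=\sw(F(x,x'))$. We identify $\mathbb F_2$ with the labels $\{0,1\}$. A set $E\subseteq\cX_M\times\{0,1\}$ is \emph{admissible} if it gives each instance at most one label, and if $(y,y')\ne F(x,x')$ for all distinct $(x,y),(x',y')\in E$ in the same group. For each admissible $E$, introduce a new label $\star_E$ and define
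\[
h_E(x)=\begin{cases}y&\text{if }(x,y)\in E,\\ \star_E&\text{if $E$ does not label $x$.}\end{cases}
\]
The class $\cH_d$ consists of all the functions $h_E$, over all $M$.

\begin{lemma}\label{lem:ds}
The DS dimension of $\cH_d$ is $d$.
\end{lemma}

A training example helps to classify a test point through the pattern $F$ that is forbidden for the two of them. This pattern is masked by one entry of the training example's table, and the learner does not know which entry will be needed.

\subsection{Reduction to a Selection Problem}

The masks let us replace an arbitrary algorithm of low information by one that selects a few training examples. The selection problem is described by a finite \emph{bipartite tournament}. Its vertex set is $V=V_0\sqcup V_1$, there are no arcs inside either side, and each pair in $V_0\times V_1$ is joined by exactly one arc. Given a distribution $\mu$ on $V$ and a set $C\subseteq V$, put
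\begin{gather*}
V_0(C)=\{a\in V_0:a\to s\text{ for all }s\in C\cap V_1\},\qquad
V_1(C)=\{s\in V_1:s\to a\text{ for all }a\in C\cap V_0\},\\
\alpha(C)=\min\{\mu(V_0(C)),\ \mu(V_1(C))\}.
\end{gather*}
Seen from $C$, a vertex of $V_0(C)$ with one label will look exactly like a vertex of $V_1(C)$ with the other label. A \emph{type} is a triple $\tau=(j,v,y)\in[d]\times V\times\{0,1\}$. Let $\pi$ be the law of a type with independent coordinates, where $v\sim\mu$ and $j,y$ are uniform.

\begin{theorem}\label{thm:reduction}
Fix a bipartite tournament, a distribution $\mu$ on it, $\eta>0$ and $k\ge1$. Suppose that $\cA$ satisfies \eqref{eq:budget} for the uniform distribution on every nonempty admissible set. Let $\tau_i=(j_i,v_i,y_i)$, $i\in[n]$, be i.i.d.\ with law $\pi$. For every sufficiently large $M$ there is a random set $K\subseteq[n]$ with the following properties.
\begin{enumerate}
\item[(i)] $\E|K|\le3k$.
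\item[(ii)] The conditional law of $K$ given the types depends only on the groups $j_i$, the labels $y_i$, and the indicators $\one[v_i\to v_l]$ for pairs with $j_i=j_l$.
\item[(iii)] With $C_j=\{v_i:i\in K,\ j_i=j\}$, the uniform distribution $P$ on some admissible set of size $M$ satisfies
\[
\cL_P(\cA)\ge\frac1d\sum_{j=1}^d\E\,\alpha(C_j)-\eta .
\]
\end{enumerate}
\end{theorem}

The tournament behind \eqref{eq:main} is simple. Take $d=1$. There are $L$ \emph{rare} vertices, each of probability about $1/n$. A \emph{common} vertex is a random set of rare vertices that contains each with probability $1/b$, and it points to its elements. A constant fraction of the rare vertices are absent from the sample. For each of these, about $n/b$ training examples contain it, and any one of them would settle its label at test time. But nothing in the sample shows which examples they are. A learner that selects far fewer than $b$ examples will probably miss them all. The absent vertex then looks like a common vertex of the opposite label that contains all the rare vertices present. Such common vertices outweigh the rare ones as long as $Lb^{L-1}\le n$. The error is therefore of order $L/n\approx\ln n/(n\ln b)$.

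\subsection{Boosting With Few Rounds}\label{sec:alg}

The algorithm for Theorem~\ref{thm:upper} runs for $4r$ rounds. Put $\beta=16\varepsilon^{-1/r}$ and $\theta=d/(\varepsilon n)$, so that $4r\theta\le1/2$. Independently assign each training example to at most one round, choosing each round with probability $\theta$.

In round $t$, let $e_t(z)$ be the number of earlier predictors $h_1,\dots,h_{t-1}$ that misclassify $z$, and put
\[
u_t(z)=\varepsilon\,\beta^{e_t(z)}\,2^{-(t-1)},\qquad \phi_t(z)=\min\{1,u_t(z)\}.
\]
Keep each example $z$ assigned to round $t$ with probability $\phi_t(z)$. Let $h_t$ be the output of $\cO$ on the examples kept in that round. The model consists of $h_1,\dots,h_{4r}$, and it predicts by plurality vote with a fixed rule for ties.

\section{Related Work}

Steinke and Zakynthinou asked whether binary VC classes can be learned with CMI $O(d)$ \cite{SZ20b}. Haghifam et al.\ \cite{HDMR21} ruled this out for proper learners in the realizable case, and asked for which problems the framework recovers optimal rates. Information in predictions or losses was studied in \cite{SZ20a,HRVG21,RAGDS22}, and it yields the optimal realizable rate \cite{HMRD22,HW26}. The question for improper binary learners is listed as open in \cite{HW26}, and we do not settle it. The gap there is at most logarithmic. We show that the multiclass analogue fails by a polynomial factor.

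Lower bounds on unconditional information go back to \cite{BMNSY18,LM20}. They hold already for thresholds, which have learners of constant CMI. Feldman \cite{Fel20} and Brown et al.\ \cite{BBFST21} show that rare subpopulations can force memorization, and Feldman, Kornowski and Lyu \cite{FKL25} trade memorization against sample size. These works measure the fitting of labels or the number of bits retained about the data, whereas CMI counts at most one bit per example. In our construction the examples that must be retained are the common ones, for the sake of rare ones that were never seen. The closest lower bound for CMI is that of Attias et al.\ \cite{ADHLR24}, who show that in stochastic convex optimization accuracy $\varepsilon$ requires CMI polynomial in $1/\varepsilon$. By Theorem~\ref{thm:upper}, accuracy alone cannot have this effect in realizable classification.

Partial classes with a forbidden pattern on each pair of points were used by Alon et al.\ \cite{AHHM21} to rule out bounded sample compression. Completing each concept with a label of its own is the device of Pabbaraju \cite{Pab24}, following \cite{DSBS15}. Hanneke, Moran and Waknine \cite{HMW24} proved an analogue for lists over three labels. The optimal multiclass compression size is now known to be $\Theta(d\log n)$ \cite{Pab26}, so a lower bound on compression size cannot give \eqref{eq:poly}.

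Our reduction fixes a few coordinates and shows that little is known about the rest, in the spirit of presampling \cite{Unr07}. It ends with the standard information argument for the index problem (see \cite{KNR99}). Our algorithm is a form of boosting by filtering \cite{Sch90,Fre95}. Trading the number of rounds against a large reweighting factor is familiar from variants of Clarkson's algorithm \cite{Cla95,AKZ19}, and subsampled boosting was analyzed as randomized stable compression in \cite{CLR24}.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:ds}}

Any binary labeling of $d$ points of $\cX_M$ from different groups is admissible, so the dimension is at least $d$.

Suppose that $\mathcal F$ witnesses dimension $m\ge d+1\ge2$ on $x_1,\dots,x_m$. These points are necessarily distinct. If some $f\in\mathcal F$ takes a value $\star_E$ in coordinate $i$, then so does its neighbor in any other coordinate. Both are then restrictions of $h_E$, which is impossible because they differ. Hence $\mathcal F\subseteq\{0,1\}^m$. It is closed under flipping any coordinate, so $\mathcal F=\{0,1\}^m$. In particular all the points lie in one $\cX_M$. Two of them, $x$ and $x'$, share a group, and no member of $\cH_d$ labels them with $F(x,x')$. This is a contradiction.\qed

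\subsection{Proof of Theorem~\ref{thm:reduction}}

We choose $P$ at random and define $K$ as the set of training examples on which the model depends very strongly. We then show that the members of $K$ can be identified from the model, and that the other examples are useless at test time.

Let $\gamma>0$ be a parameter and put
\[
\delta=2^{4n^2}\,n2^ne^{-\gamma}+\frac{4n^2}M,\qquad \Gamma=3n\gamma .
\]
We fix $\gamma$ first, and then take any $M>n$ large enough, so that
\begin{equation}\label{eq:params}
\delta\le\frac1{20(n+1)},\qquad 3\delta+\sqrt{\frac{\Gamma+n+1}{2(M-n)}}\le\eta .
\end{equation}

\paragraph{The random distribution.}
For types $\tau=(j,v,y)$ and $\tau'=(j',v',y')$, define an element of $\mathbb F_2^2$ by
\[
c(\tau,\tau')=\begin{cases}\big(y+\one[v\not\to v'],\ y'+\one[v'\not\to v]\big)&\text{if }j=j',\\(0,0)&\text{otherwise.}\end{cases}
\]
Then $c(\tau',\tau)=\sw(c(\tau,\tau'))$. If $j=j'$ then $c(\tau,\tau')\neq(y,y')$, because $v\to v'$ and $v'\to v$ cannot both hold.

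Give the names $\nu\in[M]$ independent types $\tau^\nu=(j^\nu,v^\nu,y^\nu)$ with law $\pi$. Choose tables $T^1,\dots,T^M$ uniformly subject to
\[
T^\nu[\nu']+\sw(T^{\nu'}[\nu])=c(\tau^\nu,\tau^{\nu'})\qquad(\nu\ne\nu').
\]
There is one constraint for each unordered pair of names. Given the types, either of its two entries is uniform and determines the other, and different pairs and the diagonal entries are independent. The $M$ examples $((j^\nu,\nu,T^\nu),y^\nu)$ form an admissible set. Let $P$ be uniform on it.

Write $\PP$ for probabilities when $P$ is chosen in this way and examples are then drawn i.i.d.\ from $P$. Write $\QQ$ for probabilities when examples are i.i.d.\ uniform on $\cZ_M=\cX_M\times\{0,1\}$. Consider $N\le2n$ examples with distinct names. Under $\PP$, their groups and labels are independent and uniform. Given the types, their tables are uniform subject to $\binom N2$ independent constraints of two bits each. So every such sequence is at most $4^{\binom N2}\le2^{4n^2}$ times as likely under $\PP$ as under $\QQ$. Names collide with probability at most $4n^2/M$. Therefore
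\begin{equation}\label{eq:transfer}
\QQ(\mathcal B)\le n2^ne^{-\gamma}\quad\Longrightarrow\quad\PP(\mathcal B)\le\delta
\end{equation}
for every event $\mathcal B$ that concerns at most $2n$ examples, together with random variables generated from them by the same rule under both laws.

\paragraph{The selected set.}
Define $\cA$ arbitrarily on any inputs where it is undefined. As $\cZ_M^n$ is finite, the laws of $\cA(z)$ for $z\in\cZ_M^n$ have densities $p(w|z)$ with respect to a common finite measure $\lambda$. For $B\subseteq[n]$, let $q_B(w|z_B)$ be the average of $p(w|z)$ over uniform values of the coordinates outside $B$. Thus $q_{[n]}=p$. Abbreviate $q_{[n]\setminus\{i\}}$ to $q_{-i}$, and put
\[
K(w,z)=\{i\in[n]:\ p(w|z)>e^{2\gamma}q_{-i}(w|z_{-i})\}.
\]
Let $Z$ be the training sample and $K=K(W,Z)$. Densities without arguments are evaluated at $(W,Z)$. All of them are then positive almost surely.

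\begin{lemma}\label{lem:rest}
The event $\cE=\{p\le e^\Gamma q_K\}$ satisfies $\PP(\cE)\ge1-\delta$.
\end{lemma}

\begin{proof}
For $i\in B\subseteq[n]$, put $B'=B\setminus\{i\}$ and $\rho_{B,i}=q_Bq_{-i}/(q_{B'}\,p)$. Fix $w$ and condition on $Z_{B'}$ under $\QQ$. Then $q_B(w|Z_B)$ is a function of $Z_i$, and $q_{-i}(w|Z_{-i})$ is a function of $Z_{[n]\setminus B}$. They are independent, and both have mean $q_{B'}(w|Z_{B'})$. With the convention $0/0=0$, it follows that
\[
\E_\QQ\,\rho_{B,i}\le\int\E_\QQ\frac{q_B(w|Z_B)\,q_{-i}(w|Z_{-i})}{q_{B'}(w|Z_{B'})}\,d\lambda(w)
=\int\E_\QQ\,q_{B'}(w|Z_{B'})\,d\lambda(w)=1 .
\]
By Markov's inequality, a union bound and \eqref{eq:transfer}, all the ratios $\rho_{B,i}$ are at most $e^\gamma$ with $\PP$-probability at least $1-\delta$. In that case, for $i\notin K$ and $B\ni i$,
\[
q_B/q_{B\setminus\{i\}}\le e^\gamma p/q_{-i}\le e^{3\gamma}.
\]
Removing the indices outside $K$ from $[n]$ one at a time gives $p/q_K\le e^{3n\gamma}$.
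\end{proof}

\begin{lemma}\label{lem:size}
$\E_\PP|K|\le2k+2n\delta$.
\end{lemma}

\begin{proof}
We treat the two supersample experiments together. In each, the supersample $\tilde Z$ has $N\le2n$ entries, and $Z=\tilde Z\circ\xi$ for an injection $\xi:[n]\to[N]$. This injection is independent of $\tilde Z$ and uniform on a family of at most $2^n$ injections. Whatever the law of $\tilde Z$, the posterior probability of an injection $\xi'$ given $(W,\tilde Z)$ is proportional to $p(W|\tilde Z\circ\xi')$. Call a position in $[N]$ \emph{exposed} if its posterior probability of being unused is at most $1/(20(n+1))$. Let $D$ be the number of exposed positions.

Work under $\QQ$. Fix the value of $\xi$, an index $i$, and an injection $\xi'$ in the family that does not use position $\xi(i)$. Condition on all entries of $\tilde Z$ except the one in that position. Then $W$ has density $q_{-i}(\cdot|Z_{-i})$, and $p(\cdot|\tilde Z\circ\xi')$ is a fixed probability density. So $p(W|\tilde Z\circ\xi')/q_{-i}$ has mean at most $1$. By Markov's inequality, a union bound and \eqref{eq:transfer}, with $\PP$-probability at least $1-\delta$ we have
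\[
p(W|\tilde Z\circ\xi')\le e^\gamma q_{-i}\quad\text{for all such }i\text{ and }\xi'.
\]
For $i\in K$ the right side is less than $e^{-\gamma}p(W|\tilde Z\circ\xi)$. Position $\xi(i)$ is then unused with posterior probability at most $2^ne^{-\gamma}\le\delta$, so it is exposed. Thus, in each experiment,
\begin{equation}\label{eq:exposed}
\PP(|K|>D)\le\delta .
\end{equation}

Now fix $P$. In the paired experiment each pair has at most one exposed position. If pair $i$ has one, then one value of $S_i$ has posterior probability at most $1/40$. The posterior entropy of $S_i$ is then below $0.12<\ln2-1/2$. By subadditivity of entropy,
\[
\CMI_P(\cA)\ge\sum_{i=1}^n\big(\ln2-H(S_i\mid W,\tilde Z)\big)\ge\tfrac12\E_PD .
\]
In the leave-one-out experiment, let $\chi(x)=x\ln x-x+1$. This function is nonnegative, and it exceeds $1/2$ on $[0,1/20]$. Hence
\[
(n+1)\,\loo_P(\cA)=\E_P\sum_{u=1}^{n+1}\chi\big((n+1)\Pr[U=u\mid W,\tilde Z]\big)\ge\tfrac12\E_PD .
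\]
The law of $K$ given $P$ is the same in both experiments, and in each of them $\E_P|K|\le\E_PD+n\Pr_P[|K|>D]$. By \eqref{eq:budget}, $\E_P|K|$ is therefore at most $2k$ plus $n$ times the sum of these two probabilities. Average over $P$ and apply \eqref{eq:exposed}.
\end{proof}

\paragraph{Properties (i) and (ii).}
Draw the training examples, indexed by $1,\dots,n$, and a test example, indexed by $0$. Denote their names, types and tables by $\nu_i,\tau_i,T_i$. Let $\PP'$ be $\PP$ conditioned on the $n+1$ names being distinct. The two laws are within $\delta$ in total variation. The set in the theorem is $K$ under $\PP'$. By Lemma~\ref{lem:size} and \eqref{eq:params}, $\E_{\PP'}|K|\le2k+3n\delta\le3k$, which is (i).

Under $\PP'$, the experiment can be generated in the following order.
\begin{enumerate}
\item Draw distinct names $\nu_1,\dots,\nu_n$, i.i.d.\ types $\tau_1,\dots,\tau_n$, and the entries $T_i[\nu_l]$ for $i,l\in[n]$ subject to their constraints. Call this collection $G$, and let $\mathcal N$ be the set of the $M-n$ unused names.
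\item Draw the remaining entries $R_i=(T_i[\nu])_{\nu\in\mathcal N}$, $i\in[n]$, independently and uniformly. This completes $Z$. Draw $W$, which determines $K$.
\item Independently draw $\nu_0$ uniformly from $\mathcal N$ and $\tau_0\sim\pi$. Set
\begin{equation}\label{eq:test}
T_0[\nu_i]=c(\tau_0,\tau_i)+\sw(T_i[\nu_0])\qquad(i\in[n]),
\end{equation}
and fill the rest of $T_0$ with independent uniform entries.
\end{enumerate}
The law of $Z$ given the types thus depends only on the groups, the labels and the values $c(\tau_i,\tau_l)$. These are determined by the data listed in (ii). Since $K$ is a randomized function of $Z$, property (ii) follows.

\paragraph{The other examples are masked.}
Let $\Xi=(G,K,R_K,W)$. The \emph{column} of a name $\nu\in\mathcal N$ is $(T_i[\nu])_{i\in[n]\setminus K}$.

\begin{lemma}\label{lem:mask}
Under $\PP'$, suppose that the column of $\nu_0$ is replaced in \eqref{eq:test} by fresh uniform entries. Then the probability of a test error changes by at most $2\delta+\sqrt{(\Gamma+n+1)/(2(M-n))}$.
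\end{lemma}

\begin{proof}
Fix a value of $G$, a set $B\subseteq[n]$, a value of $R_B$ and a model $w$. These determine $z_B$. Each value $\mathbf r$ of $R_{[n]\setminus B}$ completes them to a training sample $z$. Put
\[
f(\mathbf r)=p(w|z)\,\one\big[K(w,z)=B,\ \ p(w|z)\le e^\Gamma q_B(w|z_B)\big],
\]
and let $\bar f$ be the average of $f$ over uniform $\mathbf r$.

On the event $\cE\cap\{K=B\}$, the triple $(G,R_B,W)$ has density $\bar f$ with respect to the product of the law of $G$, the uniform law and $\lambda$. Given this event and the triple, $R_{[n]\setminus B}$ has density $f/\bar f$ with respect to the uniform law. Let $\Delta$ be its Kullback--Leibler divergence from the uniform law. Since $f\le e^\Gamma q_B(w|z_B)$ and $\ln x\le n+2^{-n}x$,
\[
\Delta\le\Gamma+\ln(q_B/\bar f)\le\Gamma+n+2^{-n}q_B/\bar f .
\]
For each $B$, the mean of $\one[\cE,K=B]\,q_B/\bar f$ is at most $\E\int q_B(w|Z_B)\,d\lambda(w)=1$. Summing over the $2^n$ sets $B$ gives
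\[
\E_{\PP'}[\one_\cE\,\Delta]\le\Gamma+n+1 .
\]

The uniform law is a product over the $M-n$ columns. So the divergences of the individual columns from uniform sum to at most $\Delta$. Given $G$, the name $\nu_0$ is uniform on $\mathcal N$ and independent of $(Z,W)$. By Pinsker's and Jensen's inequalities, the replacement changes the joint law of $\Xi$, $\nu_0$, $\tau_0$ and the column of $\nu_0$ by at most
\[
\PP'(\cE^c)+\sqrt{\frac{\Gamma+n+1}{2(M-n)}}
\]
in total variation. Lemma~\ref{lem:rest} gives $\PP'(\cE^c)\le2\delta$. The model and the test example are functions of these variables and independent randomness, which proves the claim.
\end{proof}

\paragraph{Property (iii).}
Make the replacement of Lemma~\ref{lem:mask} and condition on $\Xi$. The type $\tau_0=(j_0,v_0,y_0)$ still has law $\pi$. The entries $T_0[\nu_i]$ with $i\notin K$ are now uniform and independent of $\tau_0$ and of the rest of the test instance. So the law of the test instance depends on $\tau_0$ only through its \emph{view}
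\[
\big(j_0,\ (c(\tau_0,\tau_i))_{i\in K}\big).
\]

Fix a group $j$ and a label $y$. Let $\tau_0$ be either $(j,a,y)$ with $a\in V_0(C_j)$, or $(j,s,y+1)$ with $s\in V_1(C_j)$. In both cases the definition of $c$ gives, for $i\in K$,
\[
c(\tau_0,\tau_i)=\begin{cases}
(y+1,\ y_i+1)&\text{if }j_i=j\text{ and }v_i\in V_0,\\
(y,\ y_i+1)&\text{if }j_i=j\text{ and }v_i\in V_1,\\
(0,0)&\text{if }j_i\ne j.
\end{cases}
\]
These two sets of types have the same view and opposite labels, and each has probability at least $\alpha(C_j)/(2d)$. Together they contribute at least $\alpha(C_j)/(2d)$ to the error of any predictor. The sets belonging to different pairs $(j,y)$ are disjoint, so the conditional error is at least $\frac1d\sum_j\alpha(C_j)$.

Average over $\Xi$, undo the replacement by Lemma~\ref{lem:mask}, and pass from $\PP'$ to $\PP$. By \eqref{eq:params} the total loss is at most $\eta$. So the inequality in (iii) holds on average over $P$, and hence for some $P$.\qed

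\subsection{Proof of Theorem~\ref{thm:lower}}

We must derive \eqref{eq:main} and \eqref{eq:exp} from the budget \eqref{eq:budget}. Each follows from Theorem~\ref{thm:reduction} with a suitable tournament.

\paragraph{The bound \eqref{eq:main}.}
Put
\[
b=\frac{12k}d,\qquad L=1+\left\lfloor\frac{\ln(n/d)}{\ln(2b)}\right\rfloor .
\]
Then $Lb^{L-1}\le(2b)^{L-1}\le n/d$. Let $V_0=[L]$, and let $V_1$ be the family of subsets of $[L]$. Direct $s\to a$ if $a\in s$, and $a\to s$ otherwise. Give each $a\in V_0$ mass $d/(2n)$, so that
\begin{equation}\label{eq:rare}
\mu(V_0)=\frac{Ld}{2n}\le\frac12\,b^{-(L-1)}\le\frac12 .
\end{equation}
Distribute the remaining mass on $V_1$ according to a random set that contains each element independently with probability $1/b$.

Call a pair $(j,a)\in[d]\times V_0$ \emph{absent} if no $i\in[n]$ has $(j_i,v_i)=(j,a)$. This has probability $(1-\frac1{2n})^n\ge\frac12$. Call an absent pair \emph{covered} if $a\in s$ for some $s\in C_j\cap V_1$, and \emph{uncovered} otherwise.

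Condition on the following data: all groups and labels, which $v_i$ lie in $V_0$ and their values, and for each $v_i\in V_1$ the indicators $\one[a\in v_i]$ for those $a$ with $(j_i,a)$ not absent. These data determine the absent pairs and everything listed in property (ii). Given them, $K$ is therefore independent of the remaining indicators $\one[a\in v_i]$, each of which has mean $1/b$. So the expected number of covered pairs is at most
\[
\frac{L\,\E|K|}b\le\frac{3kL}b=\frac{dL}4 .
\]
The expected number of uncovered pairs is thus at least $dL/2-dL/4=dL/4$.

Suppose that group $j$ has an uncovered pair. Then $|C_j\cap V_0|\le L-1$, and \eqref{eq:rare} gives
\[
\mu(V_1(C_j))\ge\tfrac12\,b^{-(L-1)}\ge\mu(V_0).
\]
Hence $\alpha(C_j)=\mu(V_0(C_j))$. Every uncovered pair $(j,a)$ has $a\in V_0(C_j)$. So, for every group $j$, $\alpha(C_j)$ is at least $d/(2n)$ times its number of uncovered pairs. With $\eta=1/(72n)$, property (iii) gives a distribution with
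\[
\cL_P(\cA)\ge\frac1{2n}\cdot\frac{dL}4-\frac1{72n}\ge\frac{dL}{9n}.
\]
Since $L\ge\max\{1,\ln(n/d)/\ln(24k/d)\}$, this proves \eqref{eq:main}.

\paragraph{The bound \eqref{eq:exp}.}
Put $\ell=\lfloor6k/d\rfloor$. Take $m$ vertices on each side and direct the arcs independently and uniformly. Fix a set of at most $\ell$ vertices on one side. By Hoeffding's inequality, the probability that fewer than $2^{-\ell-1}m$ vertices on the other side point to all of them is at most $\exp(-2m\,4^{-\ell-1})$. There are at most $2(m+1)^\ell$ such sets. So for large $m$ there is a tournament in which, with $\mu$ uniform, $\alpha(C)\ge2^{-\ell-2}$ whenever $|C|\le\ell$.

By property (i), the expected number of groups with $|C_j|>\ell$ is at most $3k/(\ell+1)\le d/2$. With $\eta=2^{-\ell-4}$, property (iii) gives
\[
\cL_P(\cA)\ge2^{-\ell-3}-2^{-\ell-4}=2^{-\ell-4}\ge2^{-10k/d},
\]
where the last step uses $k\ge d$.\qed

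\subsection{Proof of Theorem~\ref{thm:upper}}

We show that the algorithm of Section~\ref{sec:alg} has error at most $4\varepsilon$, and that both information measures are at most $4\kappa$, where $\kappa=4rd\beta=64\,rd\,\varepsilon^{-1/r}$. Let $\ell_t(z)$ indicate that $h_t$ misclassifies $z$.

\paragraph{One round.}
We use twice the inequality $\E[1/(N+1)]\le1/((m+1)a)$ for $N\sim\mathrm{Bin}(m,a)$. Condition on the assignment of examples to rounds and on everything in the earlier rounds. This fixes $\phi_t$ and the number $m_t$ of examples in round $t$, and those examples are i.i.d.\ from $P$. The number kept is $\mathrm{Bin}(m_t,P(\phi_t))$. Given that number, the kept examples are i.i.d.\ from the realizable distribution $\phi_tP/P(\phi_t)$. By Theorem~\ref{thm:oig}, the conditional mean of $P(\phi_t\ell_t)$ is at most $d/(m_t+1)$. Since $m_t\sim\mathrm{Bin}(n,\theta)$,
\begin{equation}\label{eq:round}
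\E\,P(\phi_t\ell_t)\le\frac d{n\theta}=\varepsilon .
\end{equation}
The same bound holds if the procedure is run on $n-1$ examples with the same $\theta$.

\paragraph{Error.}
If the vote misclassifies $z$, then at least $2r$ of the predictors do. At each of these mistakes after the first $r$,
\[
u_t(z)\ge\varepsilon\beta^r2^{-4r}=1 .
\]
Hence $\sum_t\phi_t(z)\ell_t(z)\ge r$. By \eqref{eq:round}, the error is at most $4r\varepsilon/r=4\varepsilon$. This too holds for the run on $n-1$ examples.

\paragraph{Number of kept examples.}
Let $\psi(u)=2u$ for $u\le1$ and $\psi(u)=2+2\ln u$ for $u\ge1$. This function is concave and nonnegative, and $u\psi'(u)=2\min\{1,u\}$. A correct prediction halves $u_t(z)$, and a mistake multiplies it by $\beta/2$. In either case concavity gives
\[
\psi(u_{t+1})-\psi(u_t)\le(u_{t+1}-u_t)\,\psi'(u_t)=-\phi_t+(\beta-1)\phi_t\ell_t .
\]
Summing over $t$ yields $\sum_t\phi_t\le2\varepsilon+(\beta-1)\sum_t\phi_t\ell_t$. Put $\omega=\theta\sum_t\phi_t$, so that $0\le\omega\le1/2$. By \eqref{eq:round},
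\begin{equation}\label{eq:omega}
n\,\E\,P(\omega)\le n\theta\cdot4r\beta\varepsilon=\kappa .
\end{equation}
Condition on the rounds before $t$. Each example not assigned to them is a fresh draw from $P$, and it is assigned to round $t$ with probability $\theta/(1-(t-1)\theta)\le2\theta$. So the total number $N$ of kept examples satisfies
\[
\E N\le2n\theta\sum_t\E\,P(\phi_t)\le2\kappa .
\]

\paragraph{The transcript.}
Fix a supersample $(z_i)$ and run the procedure on the examples in a set $I$ of positions. The \emph{transcript} is $(I_1,\dots,I_{4r})$, where $I_t$ is the set of positions kept in round $t$. Together with the supersample it determines the model, so it suffices to bound the information in the transcript.

Give each example two private random variables: its round, and a uniform number to be compared with $\phi_t$. A prescribed transcript fixes all the functions $\phi_t$, and so fixes $\omega$. By induction on $t$, the run produces this transcript exactly when every example behaves as prescribed under those functions. These events are independent. For disjoint subsets $I_t$ of $I$, the probability of the transcript is therefore
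\begin{equation}\label{eq:product}
\prod_{t}\prod_{i\in I_t}\theta\phi_t(z_i)\ \cdot\prod_{i\in I\setminus\bigcup_tI_t}\big(1-\omega(z_i)\big).
\end{equation}

\paragraph{Leave-one-out information.}
Let $\Lambda_u$ be the law of the transcript for $I=[n+1]\setminus\{u\}$. Let $\Lambda$ be its law for $I=[n+1]$, with the same $\theta$. By \eqref{eq:product}, $\Lambda_u/\Lambda=1/(1-\omega(z_u))$ on the support of $\Lambda_u$. Mutual information is at most the average divergence from any fixed reference law, and $-\ln(1-x)\le2x$ on $[0,1/2]$. The held-out example is independent of the run, so \eqref{eq:omega} gives
\[
\loo_P(\cA)\le\E\big[-\ln(1-\omega(\tilde Z_U))\big]\le2\,\E\,P(\omega)\le\frac{2\kappa}n\le\frac{4\kappa}{n+1}.
\]

\paragraph{Paired information.}
Average \eqref{eq:product} over the selector $S$. A pair with a kept example acquires a factor $1/2$. In every other pair, $1-\omega$ is replaced by its average over the two members. This average is at least the product of the two values. Let $z_1',\dots,z_n'$ be the held-out examples. The ratio of the probability of the transcript given $S$ to its average over $S$ is then at most $2^N\prod_i(1-\omega(z_i'))^{-1}$. Taking logarithms and expectations,
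\[
\CMI_P(\cA)\le\ln2\cdot\E N+2n\,\E\,P(\omega)\le4\kappa .
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:sample}}

Write $x=k/d$ and $y=\ln(1/\varepsilon)$, and suppose first that $x\ge2^{18}y^2$.

For the upper bound, apply Theorem~\ref{thm:upper} with accuracy parameter $\varepsilon/4$ and $r=\lceil2\ln(4/\varepsilon)/\ln x\rceil$. Then $(4/\varepsilon)^{1/r}\le\sqrt x$ and $r\le1+4y/\ln x\le2y$. The information is at most $512\,dy\sqrt x\le k$, and $\lceil32rd/\varepsilon\rceil$ examples suffice.

For the lower bound, consider an algorithm for $\cH_d$ with error at most $\varepsilon$. If $n<d$, regard it as an algorithm on $d$ examples. Its CMI is at most $d\ln2$, so \eqref{eq:main} gives error at least $1/9$, a contradiction. Hence $n\ge d$, and \eqref{eq:main} gives $n/d\ge1/(9\varepsilon)\ge\varepsilon^{-1/2}$. Using \eqref{eq:main} again, with $\ln(24x)\le2\ln x$, we obtain
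\[
n\ge\frac d{9\varepsilon}\max\Big\{1,\frac y{4\ln x}\Big\}.
\]

The statement for $k<\frac d{10}\log_2(1/\varepsilon)$ follows from \eqref{eq:exp}. The statement for $k=O(d\ln(1/\varepsilon))$ is Theorem~\ref{thm:upper} with parameter $\varepsilon/4$ and $r=\lceil\ln(4/\varepsilon)\rceil$. Both theorems cover both information measures.\qed

\subsection{Proof of Theorem~\ref{thm:three}}

\paragraph{Lower bounds.}
Let $\cA$ be an interpolating algorithm for $\cH_d$. By Theorem~\ref{thm:known}, each of the three bounds is at least $\cL_P(\cA)$. Every algorithm satisfies \eqref{eq:budget} with $k=n$, so \eqref{eq:main} gives the third column.

For the first column, put $k=\max\{d,\sup_P\CMI_P(\cA)\}$. Theorem~\ref{thm:known} and \eqref{eq:exp} give $2^{-10k/d}\le k/(n\ln2)$. As $n/d\ge\sqrt n$, this forces $k=\Omega(d\ln n)$. For large $n$ this exceeds $d$, so $k=\sup_P\CMI_P(\cA)$.

For the second column, suppose that $\sup_P(n+1)\loo_P(\cA)>d\ln^2n$. Then the bound is $\Omega(d\ln n/n)$. Otherwise \eqref{eq:main} applies with $k=d\ln^2n$, and the error itself is $\Omega(d\ln n/(n\ln\ln n))$.

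\paragraph{Upper bounds.}
We use the following estimate. If $J\in\{0,\dots,n+1\}$ and $\Pr[J\neq0]\le\rho$ with $\frac1{n+1}\le\rho\le1$, then
\begin{equation}\label{eq:entropy}
H(J)\le\rho\ln\frac{e(n+1)}\rho\le\rho\,\big(1+2\ln(n+1)\big).
\end{equation}

For the third column, use $\cO$, modified to return the observed label on every training instance. Let $J=U$ if the held-out example is misclassified, and $J=0$ otherwise. Given $\tilde Z$, the vector of predictions is a function of $J$. Theorem~\ref{thm:oig} and \eqref{eq:entropy} give $\floo_P=O(d\ln n/n)$.

For the other columns, run the algorithm of Theorem~\ref{thm:upper} with $r\le\lceil\ln n\rceil$ and $\varepsilon=8rd/n$. For large $n$ we have $4\varepsilon\le1$, and $\kappa\le64\,rd\,n^{1/r}$. Add to the model a \emph{patch} listing the training examples that the vote misclassifies, and predict their stored labels on their instances. The resulting algorithm is interpolating. By the chain rule, its information is at most that of the transcript plus the entropy of the patch given the transcript and $\tilde Z$.

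In the leave-one-out experiment, define $J$ as above for the vote. The patch is determined by $J$, the transcript and $\tilde Z$, and $\Pr[J\ne0]\le4\varepsilon$. By \eqref{eq:entropy},
\[
\frac{\loo_P}{\ln(n+1)}=O\Big(\frac{rd\,n^{1/r}}{n\ln n}+\frac{rd}n\Big).
\]
The choice $r=\lceil\ln n/\ln\ln n\rceil$ has $n^{1/r}\le\ln n$ and gives the second column.

In the paired experiment, the patch is determined by the transcript, $\tilde Z$, and the selector bits of the pairs that contain a misclassified example. The expected number of misclassified held-out examples is at most $4n\varepsilon$. The expected number of kept examples is at most $2\kappa$. By \eqref{eq:product}, a transcript that does not keep a given training example is at least as likely when that example is deleted from the input. So the probability that the example is misclassified and not kept is at most the error of the run on the other $n-1$ examples, which is at most $4\varepsilon$. The patch therefore adds at most $(8n\varepsilon+2\kappa)\ln2$. With $r=\lceil\ln n\rceil$ we obtain $\CMI_P=O(d\ln n)$, which gives the first column.\qed

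\subsection{Proof of Corollary~\ref{cor:list}}

Merge all the labels $\star_E$ of $\cH_d$ into one label $\star$. To learn the resulting class, train the rule $\cO$ for $\cH_d$ on the examples with binary labels, and list its prediction together with $\star$. By Theorem~\ref{thm:oig}, at most $d$ of any $n+1$ realizable examples are missed when left out. So the top-2 error is at most $d/(n+1)$.

Let $\mathcal B$ be a top-2 algorithm within the stated budget. Define $\cA$ as follows. It draws a set $\Phi\subseteq\cX$ containing each instance independently with probability $1/2$. It changes the labels of the training instances in $\Phi$ to $\star$, and outputs the model produced by $\mathcal B$. It predicts $1$ if the list is $\{1,\star\}$, and $0$ otherwise.

If $P$ is uniform on an admissible set, then each relabeled distribution $P^\Phi$ is realizable, because subsets of admissible sets are admissible. The set $\Phi$ is independent of the supersample and the selector, so conditioning on it can only increase either information measure. Hence $\cA$ satisfies \eqref{eq:budget} for all such $P$, which is all that Theorem~\ref{thm:reduction} requires. Each of the bounds \eqref{eq:main} and \eqref{eq:exp} therefore holds for $\cA$ on some $P$ that is uniform on $M$ examples, with $M$ as large as we like.

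Let $(X,Y)\sim P$ be a test example. With probability at least $1-n/M$, $X$ is not a training instance. In that case $\one[X\in\Phi]$ is a fair bit independent of $(W,X,Y)$. If $\cA$ errs, the list omits $Y$ or $\star$, so $\mathcal B$ errs on the relabeled example with conditional probability at least $1/2$. For some $\Phi$, the top-2 error of $\mathcal B$ on $P^\Phi$ is thus at least $(\cL_P(\cA)-n/M)/2$. Taking $M$ large finishes the proof.\qed

\end{document}
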